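# Efficient estimation in the secondary analysis of case-control studies: a sharp threshold for the number of covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Secondary analysis uses a case-control sample of size $N$ to study the regression of one risk factor on $p$ others. We consider the model in which disease risk is logistic, only the regression mean is specified, and the disease rate is unknown. Existing estimators for this model require fixed $p$ and are guaranteed to be efficient only if a posited error density is correct. For a linear mean, we construct an estimator whose linear contrasts attain the semiparametric efficiency bound whenever $p=o(N)$. No error density is posited, no sparsity is needed, and the disease rate may tend to zero. We assume a bounded parameter norm, sub-Gaussian covariates, sub-exponential errors whose conditional law depends continuously on a bounded number of unknown indices, and nondegeneracy and identification conditions. The range is sharp: if $p/N$ does not tend to zero, no estimator attains the bound uniformly under these assumptions. For fixed $p$, bounded covariates and a smooth, possibly nonlinear mean, a one-step version is efficient under moment, nondegeneracy and identification conditions alone. The results concern what is statistically attainable; we do not give a fast algorithm.

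**MSC subject classifications:** 62G05, 62G20.

**Keywords and phrases:** Case-control study, efficiency bound, heteroscedastic error, many covariates, secondary analysis, U-statistics.

## 1. Introduction

A case-control study samples diseased and non-diseased subjects separately. Its primary analysis, a logistic regression of disease status on risk factors, can ignore this design except in the intercept (Prentice and Pyke, 1979). A *secondary analysis* regresses one risk factor $Y$ on other risk factors $X$. Here the design matters, because oversampling the cases distorts the regression that holds in the source population, which we call the *true population*.

Most remedies assume that the disease is rare, or that its rate or the sampling probabilities are known (Lin and Zeng, 2009; Wei et al., 2013; Tchetgen Tchetgen, 2014; Sofer et al., 2017). Ma and Carroll (2016) showed that a logistic disease model and a model for the mean of $Y$ given $X$ can identify all parameters without such knowledge. Their estimator uses kernel regression on $X$.

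Liang, Carroll and Ma (2018) extended that estimator to multivariate $X$, and their Theorem 1 is the closest earlier result. It gives asymptotic normality for a fixed population and a fixed dimension $p$, provided several conditional expectations are smooth functions of a specified number of indices. Its efficiency is *local*, meaning that it is guaranteed when a posited error density is the true one.

In this paper we determine how many covariates efficient secondary analysis can accommodate. Suppose that the mean is linear, the covariates are sub-Gaussian, and the errors are sub-exponential with a conditional law that depends continuously on a bounded number of unknown indices. Under boundedness, nondegeneracy and identification conditions, Theorem 1 attains the efficiency bound for every $p=o(N)$, without positing an error density. The disease rate may tend to zero at any speed. Theorem 2 shows that $p=o(N)$ is also necessary for attaining the bound uniformly. Theorem 3 returns to fixed $p$, bounded covariates and a general smooth mean. It gives efficiency under moment, nondegeneracy and identification conditions, with no dimension reduction model and no smoothness in $X$.

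When $p$ exceeds $\sqrt N$, the root of a nonlinear estimating equation generally has non-negligible bias. The jackknife extends the admissible range to roughly $N^{2/3}$ (Lin et al., 2024). Corrections of arbitrary order are developed by Robins et al. (2008), Koltchinskii and Li (2023) and Bonhomme et al. (2026). Using a correction of logarithmic order, Chang and Kuchibhotla (2026) obtain normality for linear regression contrasts when $p\log^2N=o(N)$.

We take from this literature the idea of estimating a Taylor expansion by U-statistics. Two further ingredients remove the logarithmic loss in our problem. One is an exponential form of the efficient score. The other is a variance inequality, Lemma 4, which is the main technical contribution.

## 2. Methodology

### 2.1. Background

Let $D=1$ for a case and $D=0$ for a control. Let $X\in\mathbb R^p$, $\bar X=(1,X^T)^T$, $V=(\bar X^T,Y)^T$ and $H(t)=e^t/(1+e^t)$. In the true population,

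$$\mathrm{pr}(D=1\mid X,Y)=H(\alpha_c+X^T\alpha_1+Y\alpha_2),\tag{2.1}$$

$$Y=m(X,\beta)+\epsilon,\qquad E_{\rm true}(\epsilon\mid X)=0.\tag{2.2}$$

The disease rate $\pi_1=1-\pi_0$ is unknown. We observe $O=(D,X,Y)$ for $N_0$ controls and $N_1$ cases, all independent. The numbers $N_d$ are fixed by design. Put $N=N_0+N_1$ and $\rho_d=N_d/N$.

The *superpopulation* of Ma (2010) is the mixture of the control and case laws with weights $\rho_0$ and $\rho_1$. The symbols $E$ and $\|\cdot\|_t$ denote its expectation and $L^t$ norm, with any preliminary estimates held fixed. Unmarked norms are Euclidean or operator norms. Constants $C$ do not depend on $N$ or $p$.

### 2.2. Moment Restrictions and the Efficiency Bound

Define

$$\lambda=\frac{\pi_1\rho_0}{\pi_1\rho_0+\pi_0\rho_1},\qquad \alpha=(\alpha_c-\operatorname{logit}\lambda,\ \alpha_1^T,\ \alpha_2)^T,\qquad \theta=(\alpha^T,\beta^T,\lambda)^T.$$

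Unlike $\alpha_c$, this parameter can stay bounded as the disease becomes rare. Writing $H=H(V^T\alpha)$, let

$$\kappa=(1-\lambda)(1-H)+\lambda H,\qquad r(\theta)=\{Y-m(X,\beta)\}\kappa .$$

By Bayes' rule, $H$ is the disease probability in the superpopulation. The true density of $(X,Y)$ relative to its superpopulation law is $\pi_0(1-H)/\rho_0+\pi_1H/\rho_1$, which is proportional to $\kappa$. Hence

$$E(D-H\mid X,Y)=0,\qquad E\{r(\theta)\mid X\}=0.\tag{2.3}$$

Conversely, any law satisfying (2.3) with $0<\lambda<1$ arises from (2.1)–(2.2): reweight $(X,Y)$ by $\kappa$ and take $\lambda H/\kappa$ as the disease probability.

Write $-\partial r/\partial\theta=T^T\xi(\theta)$. For the linear mean $m=\bar X^T\beta$ we use the block diagonal matrix with four rows

$$T=\operatorname{diag}(\bar X^T,1,\bar X^T,1),\tag{2.4}$$

so that at the true parameter

$$\xi=\{(1-2\lambda)\epsilon H(1-H),\ (1-2\lambda)\epsilon H(1-H)Y,\ \kappa,\ \epsilon(1-2H)\}^T .$$

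For a general mean in fixed dimension, $T$ is the identity. For a vector $f(X)$ of weights, set

$$S_f(\theta)=\{(D-H)V^T,0,0\}^T+T^Tf(X)\,r(\theta).$$

This has mean zero for every $f$. Let

$$\sigma^2(X)=E(r^2\mid X),\qquad f^*=E(\xi\mid X)/\sigma^2,\qquad S=S_{f^*}(\theta),\qquad \mathcal I=E(SS^T).$$

By (2.3), we also have $\mathcal I=-E(\partial S_{f^*}/\partial\theta^T)$. Finally, let $v=\{1,0,\ldots,0,-\lambda(1-\lambda)\}^T$ and

$$\Sigma=\mathcal I^{-1}-vv^T/(\rho_0\rho_1).$$

Conditions C1–C6 are listed in Appendix A.1.

**Proposition 1.** *Suppose that $\mathcal I$ is nonsingular and that C1 and either C2 or C5 hold. Under case-control sampling, $N^{-1/2}\sum_i\mathcal I^{-1}S_i$ has mean zero and covariance $\Sigma$. For every $c$, the largest Cramér–Rao bound for $c^T\theta$ over regular one-dimensional submodels is $c^T\Sigma c/N$.*

The efficiency bound is due to Ma and Carroll (2016), in a different form. The form above is that of sequential moment restrictions (Chamberlain, 1992). The term involving $v$ accounts for the fixed numbers of cases and controls; compare Breslow et al. (2000). It vanishes for contrasts of $(\alpha_1,\alpha_2,\beta)$.

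## 3. Approach via Higher-Order Correction

### 3.1. Background

Because $S_f$ is unbiased for every $f$, the weights need only be estimated consistently, as in Robinson (1987) and Newey (1990). The difficulty is the bias from estimating $\theta$. If $p/N$ tends to zero slowly, each order of correction gains little, and nearly $\log N$ orders are needed.

The logistic function has complex poles, so its Taylor coefficients decay too slowly to offset the growing moments of $V$. Given a preliminary estimate $\tilde\theta$, with $\tilde H=H(V^T\tilde\alpha)$, we therefore replace $H(V^T\alpha')$ by

$$H^\dagger(\alpha')=\tilde H+D(1-\tilde H)\big[1-\exp\{-V^T(\alpha'-\tilde\alpha)\}\big].\tag{3.1}$$

At the true $\alpha$ the exponential equals $(1-H)\tilde H/\{H(1-\tilde H)\}$. Thus $E\{H^\dagger(\alpha)\mid X,Y\}=H$ exactly, whatever the value of $\tilde\alpha$. Similar exponential residuals are used to correct logistic regression for measurement error (Huang and Wang, 2001; see also Stefanski, 1989).

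For estimated weights $\hat f$, let $\psi(\theta')$ be $S_{\hat f}(\theta')$ with (3.1) substituted for the logistic function throughout. Then

$$E\psi(\theta)=0,\qquad \psi(\tilde\theta)=S_{\hat f}(\tilde\theta),\tag{3.2}$$

and for a linear mean $\psi$ is an entire function of $\theta'$.

### 3.2. Data Generating Mechanisms Covered

For growing $p$, condition C4 requires the law of $\epsilon$ given $X$ to depend continuously on a bounded number of linear combinations of $X$. Neither the combinations nor their number need be known.

For example, suppose that $\epsilon=Q(X^T\omega,\epsilon^*)$ in the true population, as in Proposition 1 of Liang et al. (2018). Let $Q$ be a fixed continuous function, let $\|\omega\|$ be bounded, and let $\epsilon^*$ have a fixed law and be independent of $X$. Under C1, condition C4 then holds when $\lambda$ is bounded away from 0 and 1. Indeed, passing to the superpopulation tilts the error law by $1/\kappa$, a bounded Lipschitz function of $\epsilon$ and one further index.

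The next result verifies all the conditions in a family that includes arbitrarily rare diseases.

**Proposition 2.** *Let $N_0=N_1$. In the true population let $X\sim\mathrm{Normal}(0,I_p)$ and $\epsilon\sim\mathrm{Normal}(0,1)$ be independent, with*

$$Y=X^T\beta_1+\epsilon,\qquad \mathrm{pr}(D=1\mid X,Y)=H(\alpha_c+X^T\omega+\epsilon).$$

*Then C1–C4 hold with $\bar\lambda=3/4$, uniformly over $p$, $\|\beta_1\|\le1$, $1\le\|\omega\|\le2$ and $\alpha_c\le0$.*

### 3.3. Tuning Constants

Put $\bar p=\max(p,\lceil\sqrt N\rceil)$ and, for $N$ large,

$$\eta=\bar p/N,\qquad \delta=\eta^{1/6},\qquad b=\lceil\log\log(1/\delta)\rceil,\qquad L=\lceil\log N/\log b\rceil .$$

If $p=o(N)$, then $\delta\to0$, $b\to\infty$ and $L=o(\log N)$. Every fixed power of $b$ is $\delta^{-o(1)}$.

Let $\mathcal F$ be the finite class of functions $x\mapsto\chi(\Gamma^Tx)$ defined as follows. The matrix $\Gamma$ has $b$ columns, each either zero or taken from a minimal $\eta$-net of the ball of radius $b$ in $\mathbb R^p$. The function $\chi$ vanishes outside $[-b,b)^b$ and is constant on each grid cube of side $1/b$. Its values lie in $b^{-1}\mathbb Z\cap[-b,b]$. Since $b=O(\log\log N)$,

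$$\log|\mathcal F|\le Cpb\log(1/\delta)+N^{o(1)}.\tag{3.3}$$

### 3.4. Estimation Algorithm

We use sample splitting as in Schick (1986). Divide the cases and the controls evenly between two halves, and divide the first half in the same way into three parts. Let $\hat P_j$ denote $\rho_0$ times the control average plus $\rho_1$ times the case average in part $j$. Let $[x]_\delta$ denote $x$ with its entries truncated to $[-1/\delta,1/\delta]$.

1. Over a minimal $\eta$-net of the parameter set $\Theta$, let $\tilde\theta$ minimize
$$\|\hat P_1V\{D-H(V^T\alpha')\}\|+\max_{f\in\mathcal F}|\hat P_1f(X)r(\theta')|.$$

2. For each coordinate $j$ of $\xi$, let $\hat f_j$ minimize over $f\in\mathcal F$
$$\max_{f'\in\mathcal F}\hat P_2\,(f-f')^3\big\{(f+f')[r^2(\tilde\theta)]_\delta-2[\xi_j(\tilde\theta)]_\delta\big\}.$$

3. Write $-\partial S_{\hat f}(\tilde\theta)/\partial\theta^T=T^T\Xi T$. Under (2.4), take
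$$\Xi=\tilde H(1-\tilde H)(1,Y,0,0)^T(1,Y,0,0)+\hat f\,\xi(\tilde\theta)^T.$$
Put $\hat J=\hat P_3T^T[\Xi]_\delta T$ and $M=\hat J^{-1}$, with $M=0$ if $\hat J$ is singular.

4. Define symmetric multilinear maps $A_j$ by the Taylor expansion
$$h+M\psi(\tilde\theta+h)=\sum_{j\ge0}A_j(O)[h,\ldots,h].$$
Let $\tau$ be a rooted ordered tree with $l$ vertices, and place one observation at each vertex. Working from the leaves, give a vertex with observation $O$ and child values $x_1,\ldots,x_j$ the value $A_j(O)[x_1,\ldots,x_j]$. Let $K_\tau$ be the value at the root. Using the second half, which has $n_d$ subjects with $D=d$, form
$$U_\tau=\sum_{i_1,\ldots,i_l\ \rm distinct}w\,K_\tau(O_{i_1},\ldots,O_{i_l}),\qquad w=\prod_{d=0}^1\frac{\rho_d^{l_d}}{(n_d)_{l_d}}.\tag{3.4}$$
Here $l_d$ counts the chosen subjects with $D=d$, and $(n)_l=n(n-1)\cdots(n-l+1)$. Compute $\tilde\theta+\sum_{|\tau|\le L}U_\tau$.

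5. Exchange the two halves and average the two results to obtain $\hat\theta$. From either half, set $\hat\Sigma=M-\tilde v\tilde v^T/(\rho_0\rho_1)$, where $\tilde v$ is $v$ evaluated at $\tilde\lambda$.

The tree with one vertex gives the usual one-step update, namely $M$ times the average of $S_{\hat f}(\tilde\theta)$. The *one-step version* of the algorithm uses this tree only.

## 4. Distribution Theory

In Theorem 1 the population may change with $N$. Conditions C1 and C2 bound the parameter, the tails and the moments of $1/\sigma$. Condition C3 excludes collinearity and identifies the disease rate, and C4 is the index condition. All proofs are in the Appendix.

**Theorem 1.** *Let the mean be linear, let C1–C4 hold, and let $p/N\to0$. For every sequence of nonrandom unit vectors $c$,*

$$\sqrt N\,c^T(\hat\theta-\theta)=N^{-1/2}\sum_{i=1}^Nc^T\mathcal I^{-1}S_i+o_p(1),\qquad\|\hat\Sigma-\Sigma\|=o_p(1).\tag{4.1}$$

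*Consequently,*

$$\sqrt N\,c^T(\hat\theta-\theta)/(c^T\hat\Sigma c)^{1/2}\to\mathrm{Normal}(0,1)$$

*whenever $c^T\Sigma c$ is bounded away from zero. This includes every unit contrast of $(\alpha_1,\alpha_2,\beta)$.*

Since (4.1) holds along every sequence of populations, it holds uniformly over the populations that satisfy C1–C4 with given constants and moduli of continuity. In this sense the condition on $p$ cannot be weakened.

**Theorem 2.** *Let $N_0=N_1$ and $\limsup p/N>0$, and let $c^T\theta$ be the coefficient of $X_2$ in the mean of $Y$. There is no estimator $\hat t$ such that*

$$\sqrt N(\hat t-c^T\theta)/(c^T\Sigma c)^{1/2}\to\mathrm{Normal}(0,1)$$

*along every sequence of populations from Proposition 2.*

In fixed dimension, neither linearity nor an index structure is needed. Condition C5 asks for bounded covariates, bounded conditional fourth moments, a variance bounded below, and a mean that is smooth in $\beta$. Condition C6 asks for identifiability and nonsingular information.

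**Theorem 3.** *Under C1, C5 and C6, the one-step version satisfies the conclusions of Theorem 1. With $\hat\alpha_c$ equal to the estimated intercept in $\alpha$ plus $\operatorname{logit}\hat\lambda$, the estimator of $(\alpha_c,\alpha_1,\alpha_2,\beta)$ is asymptotically normal and efficient.*

**Remark 1.** Theorem 3 removes the dimension reduction models, the smoothness in $X$ and the posited error density from Theorem 1 of Liang et al. (2018). Once (2.3) is available, it follows the principle of Robinson (1987) and Newey (1990). The higher-order argument is needed only for Theorem 1.

**Remark 2.** When $\pi_1\to0$, Theorem 1 estimates $\lambda$ with absolute error $O_p(N^{-1/2})$. This suffices for $\beta$ and the log odds ratios. We make no claim about $\alpha_c$ in that case.

## 5. Discussion

For a linear mean under C1–C4, the efficiency bound can be attained uniformly when $p=o(N)$, and in general it cannot be otherwise. The unknown disease rate, error law and covariate law thus impose no further restriction on the dimension.

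The index condition enters only through steps 1 and 2. The proof applies to any preliminary estimators, computed on the same subsamples, for which $\tilde\theta\in\Theta$, $\|\tilde\theta-\theta\|=o_p(\delta^2)$, $|\hat f_j|\le b$ and $E(\sigma^2\|\hat f-f^*\|^4)=o_p(1)$. Other structural assumptions on the errors could therefore replace C4.

The searches over $\mathcal F$ and the complete U-statistics are computationally prohibitive as written, and we have not studied finite-sample behavior. A practical implementation, and nonlinear means in growing dimension, remain to be developed.

## Appendix A: Technical Arguments

### A.1. Regularity Conditions

**C1.** $\rho_1$ is bounded away from 0 and 1, and $0<\pi_1<1$. The parameter $\theta$ lies in a known compact set $\Theta\subset\{\|\theta'\|\le C,\ 0\le\lambda'\le\bar\lambda\}$, where $\bar\lambda\le1$.

Conditions C2–C4 concern the linear mean, with $T$ as in (2.4).

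**C2.** For unit vectors $u$ and $t\ge2$, $\|u^TX\|_t\le C\sqrt t$ and $\|\epsilon\|_t\le Ct$. For each $t$, $\|1/\sigma\|_t$ is bounded in $N$.

**C3.** The eigenvalues of $E(VV^T)$ are at least $C^{-1}$. With $g=E\{\epsilon(1-2D)\mid X\}$ and $\bar\kappa_{\lambda'}=E\{(1-\lambda')(1-D)+\lambda'D\mid X\}$,

$$\inf_{0\le\lambda'\le\bar\lambda}\ \inf_z\ E(g-\bar\kappa_{\lambda'}\bar X^Tz)^2\ge C^{-1}.\tag{A.1}$$

**C4.** In the superpopulation, the law of $\epsilon$ given $X=x$ is $\mathcal K_N(\Gamma_N^Tx)$, where $\Gamma_N$ has a fixed number of columns and bounded norm. The maps $\mathcal K_N$ are equicontinuous on compact sets in the bounded Lipschitz metric.

Conditions C5 and C6 concern a general mean, with $T$ the identity.

**C5.** The true population and $\Theta$ are fixed, and $\rho_1$ converges. Both $X$ and $E_{\rm true}(\epsilon^4\mid X)$ are bounded, and $E_{\rm true}(\epsilon^2\mid X)$ is bounded away from zero. The mean is twice continuously differentiable in $\beta$. It and these derivatives are bounded, uniformly in $x$, on compact sets of $\beta$.

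**C6.** At the limiting value of $\rho_1$, (2.3) holds at only one point of $\Theta$, and $\mathcal I$ is nonsingular.

Condition (A.1) has a direct meaning. Reweighting with a wrong value $\lambda'$ produces the regression function $\bar X^T\beta+(\lambda-\lambda')g/\bar\kappa_{\lambda'}$, and (A.1) requires this to be detectably nonlinear. It excludes $\alpha_2=0$, where the disease rate is not identified.

We refer to C1–C4 as *Setting I*, and to C1, C5 and C6 as *Setting II*.

### A.2. Proof of Proposition 1

Direct calculation gives

$$\xi^TTv=\epsilon\{(1-2\lambda)H(1-H)-\lambda(1-\lambda)(1-2H)\}=(H-\lambda)r .$$

Together with (2.3), this shows that $\mathcal Iv=E(DS)$. Hence $E(\mathcal I^{-1}S\mid D)=v(D-\rho_1)/(\rho_0\rho_1)$ and $E\operatorname{cov}(\mathcal I^{-1}S\mid D)=\Sigma$, which is the first assertion.

By a regular submodel we mean one that is differentiable in quadratic mean in both strata, and along which $E_tS_{f^*}(\theta_t)=0$ can be differentiated under the integral. Its score $\ell$ satisfies $E(\ell\mid D)=0$ and $\mathcal I\dot\theta=E(S\ell)$. The Cauchy–Schwarz inequality gives $(c^T\dot\theta)^2\le c^T\Sigma c\,E\ell^2$.

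We now construct a submodel with equality. Fix $N$, and put $u=\mathcal I^{-1}c$, $r_t=r(\theta+tu)$ and

$$K=1+\sigma^{-1}+\{E(r^4\mid X)\}^{1/4}+\{E(\textstyle\sup_{|t|\le1}|\partial_tr_t|^2\mid X)\}^{1/2}.$$

All moments of $K$ are finite. Restrict $X$ to $\{K\le|t|^{-1/20}\}$, which removes probability $o(t^2)$. Let $r^{[t]}$ be $r$ truncated at $\pm|t|^{-1/2}$ and then centered given $X$. On the retained set, $E(r_tr^{[t]}\mid X)=\sigma^2+O(|t|K^4)\ge\sigma^2/2$ for small $t$.

Multiply the conditional density of $Y$ by $1+a_tr^{[t]}$, where

$$a_t=-E(r_t\mid X)/E(r_tr^{[t]}\mid X).$$

Since $|a_t|\le2|t|K^3$, this factor tends uniformly to one. It makes the conditional mean of $r_t$ zero. Generate $D$ from the logistic model at $\theta+tu$. The resulting law satisfies (2.3) at $\theta+tu$. Because $a_t/t\to u^TT^Tf^*$, dominated convergence shows that it is differentiable in quadratic mean with score $u^TS$.

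Its case fraction is $\rho_1+tv^T\mathcal Iu+o(t)$. Restoring the fraction $\rho_1$, with the case and control laws unchanged, moves the parameter to

$$\theta+tu-tvv^T\mathcal Iu/(\rho_0\rho_1)+o(t)=\theta+t\Sigma c+o(t).$$

The score becomes $\ell=u^TS-E(u^TS\mid D)$. Thus $c^T\dot\theta=E\ell^2=c^T\Sigma c$. ∎

### A.3. Proof of Proposition 2

Put $s=X^T\omega$ and $H_c=H(\alpha_c+s+\epsilon)$. Here $\lambda=\pi_1\le1/2$. The bounds $e^{\alpha_c}H(s+\epsilon)\le H_c\le e^{\alpha_c+s+\epsilon}$ give $e^{\alpha_c}/2\le\pi_1\le Ce^{\alpha_c}$. Hence $\theta$ is bounded, and C1 holds.

The superpopulation density of $(X,\epsilon)$ relative to the true law is

$$\varpi=\frac{1-H_c}{2\pi_0}+\frac{H_c}{2\pi_1}=\frac1{2\kappa},\qquad \frac12\le\varpi\le1+e^{s+\epsilon}.$$

The upper bound gives the tail conditions. It also gives

$$\sigma^2=\frac{E_{\rm true}\{\epsilon^2/(4\varpi)\mid X\}}{E_{\rm true}(\varpi\mid X)}\ge C^{-1}(1+e^s)^{-2},$$

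so C2 holds. The lower bound gives the eigenvalue condition in C3. The function $\varpi$ extends continuously to $\alpha_c=-\infty$, where $H_c/\pi_1$ becomes $e^{s+\epsilon}/E_{\rm true}e^{s+\epsilon}$. The conditional error law is therefore continuous in total variation in $(s,\alpha_c,\|\omega\|)$, and compactness gives C4.

It remains to prove (A.1). By (2.3),

$$g=-E(D\mid X)\,E(\epsilon\mid X,D=1)/(1-\lambda).$$

Gaussian integration by parts shows that

$$E(\epsilon\mid X,D=1)=E_{\rm true}\{H_c(1-H_c)\mid X\}/E_{\rm true}(H_c\mid X).$$

This lies in $(0,1)$, and its limit at $\alpha_c=-\infty$ is one. Also $E(D\mid X)\le Ce^s$. For $\lambda'\le3/4$, the continuous function $g/\bar\kappa_{\lambda'}$ of $s$ is thus strictly negative and tends to zero as $s\to-\infty$. Such a function is not affine.

The component of $X$ orthogonal to $\omega$ is centered and independent of $s$. The inner infimum in (A.1) is therefore the residual mean square from a regression on $\bar\kappa_{\lambda'}(1,s)$. It is positive, and it is continuous in $(\alpha_c,\|\omega\|,\lambda')$ on the compact set $[-\infty,0]\times[1,2]\times[0,3/4]$. This proves (A.1). ∎

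### A.4. Lemmas

The derivatives of $H$ are bounded. Hölder's inequality therefore gives the following facts in both settings, uniformly over unit $u$, weights bounded by $b$, and $\theta'$ in the convex hull of $\Theta$.

- The variables $\|Tu\|$, $\sigma$ and $\|f^*\|$ have bounded moments of every order.
- The functions $r^2(\theta')$ and $\xi(\theta')$ are bounded in $L^2$ and Lipschitz in $L^1$, and $r(\theta')$ is Lipschitz in $L^2$.
- The function $u^TS_f(\theta')$ is $Cb$-Lipschitz in $L^2$, and $E\{\partial S_f(\theta')/\partial\theta^T\}$ is $Cb$-Lipschitz in operator norm.

Write $H'=H(V^T\alpha')$. For $\theta'\ne\theta$ and $u=(\theta'-\theta)/\|\theta'-\theta\|$, put

$$G_{\theta'}=\frac{E\{r(\theta')\mid X\}}{\|\theta'-\theta\|}=-\int_0^1E[\xi\{\theta+t(\theta'-\theta)\}\mid X]^TTu\,dt.\tag{A.2}$$

**Lemma 1.** *In either setting, for large $N$, the eigenvalues of $\mathcal I$ lie in $[C^{-1},C]$, and*

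$$E(H'-H)^2/\|\theta'-\theta\|^2+EG_{\theta'}^2\ge C^{-1}\qquad(\theta'\in\Theta\setminus\{\theta\}).\tag{A.3}$$

*Proof.* The upper bound on $\mathcal I$ follows from the moment bounds.

In Setting II, $\mathcal I$ converges to a nonsingular matrix. By (A.2) and the analogous formula for $H'-H$, the left side of (A.3) extends continuously to a compact set of $(\rho_1,\theta',u)$. Suppose it tended to zero along a sequence, and pass to a convergent subsequence. A limit with $\theta'\ne\theta$ contradicts uniqueness in C6. A limit with $\theta'=\theta$ gives $u^T\mathcal Iu=0$, again a contradiction.

In Setting I, the eigenvalue and fourth moment bounds imply $E\{W(u^TV)^2\}\ge C^{-1}\|u\|^2$ for any family of positive weights $W$ such that $1/W$ is uniformly tight. The derivative of $H(t)$ is at least $e^{-|t|}/4$, and

$$\bar\kappa_{\lambda'}\ge E\{H(1-H)\mid X\}\ge\tfrac14\exp\{-E(|V^T\alpha|\mid X)\}.$$

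Consequently $\|H'-H\|_2\ge C^{-1}\|\alpha'-\alpha\|$ and $\|\bar\kappa_{\lambda'}\bar X^Tz\|_2\ge C^{-1}\|z\|$.

Up to an $L^2$ error of at most $C\|\alpha'-\alpha\|$, the function $E\{r(\theta')\mid X\}$ equals

$$(\lambda-\lambda')g-\bar\kappa_{\lambda'}\bar X^T(\beta'-\beta).$$

By (A.1), the $L^2$ norm of this expression is at least $C^{-1}|\lambda'-\lambda|$. It is also at least $C^{-1}\|\beta'-\beta\|-C|\lambda'-\lambda|$. These bounds give (A.3).

For a unit vector $u$, let $Z=E(\xi\mid X)^TTu$. Then $Z=gu_\lambda+\bar\kappa_\lambda\bar X^Tu_\beta$ up to an $L^2$ error of at most $C\|u_\alpha\|$. The same reasoning gives $\|u_\alpha\|+\|Z\|_2\ge C^{-1}$. Finally,

$$u^T\mathcal Iu=E\{H(1-H)(V^Tu_\alpha)^2\}+E(Z^2/\sigma^2)\ge C^{-1}\|u_\alpha\|^2+C^{-1}(EZ^2)^2,$$

because $(EZ^2)^2\le E(Z^2/\sigma^2)E(\sigma^2Z^2)$. ∎

In Lemmas 2–4 we assume $p=o(N)$.

**Lemma 2.** *In either setting,*

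$$\sup_{\theta'}\min_{f\in\mathcal F}\|f-G_{\theta'}\|_2\to0,\qquad \max_j\min_{f\in\mathcal F}E\{\sigma^2(f-f_j^*)^4\}\to0 .$$

*Proof.* Call a family of functions $\chi(\Gamma^Tx)$ *simple* if the matrices $\Gamma$ have bounded norm and a fixed number of columns, and the functions $\chi$ are uniformly bounded and equicontinuous on compact sets. Rounding the columns of $\Gamma$ to the net changes $\Gamma^TX$ by $O(\eta)$ in $L^2$. Replacing $\chi$ by a step function then shows that $\mathcal F$ approximates a simple family uniformly in every $L^t$. It suffices to approximate our functions by a simple family to any fixed accuracy.

In Setting II the functions are uniformly bounded. They depend continuously, in $L^4$ of the true law, on $(\rho_1,\theta',u)$ in a compact set. Finitely many bounded continuous functions of $x$ therefore approximate all of them. This suffices, since $\sigma$ and the density ratio of the two populations are bounded.

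In Setting I, each of $\sigma^2$, $E(\xi_j\mid X)$ and $G_{\theta'}$ is the conditional mean of a function of $\epsilon$ and at most four linear combinations of $X$ with bounded coefficient norms. These functions and their gradients are bounded by a fixed polynomial. Multiplying by a smooth cutoff at a large fixed radius changes them arbitrarily little in $L^t$, uniformly in $N$. After the cutoff they are bounded and Lipschitz, so their conditional means form a simple family by C4.

For $f_j^*$, first replace the denominator $\sigma^2$ by $\max(\sigma^2,a)$. By C2, the error is uniformly small in $L^t$ for small $a$. Then replace the numerator and $\sigma^2$ by their simple approximations. The resulting ratios form a simple family. Taking $t=8$ completes the proof. ∎

**Lemma 3.** *Let $\tilde J=E(T^T\Xi T)$.*

*(a) In Setting I, $\|\tilde\theta-\theta\|=o_p(\delta^2)$ and $\|\hat J-\tilde J\|=o_p(\delta)$.*

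*(b) In Setting II, $\|\tilde\theta-\theta\|=O_p(N^{-1/2+o(1)})$ and $\|\hat J-\tilde J\|=O_p(b^2\delta)$.*

*(c) In both settings, $\|M-\mathcal I^{-1}\|=o_p(1)$ and $\sup_{\|u\|=1}\|u^T\{S_{\hat f}(\tilde\theta)-S\}\|_2=o_p(1)$.*

*Proof.* Concentration inequalities are applied within each stratum.

*The preliminary estimate.* The population criterion in step 1 is at least $C^{-1}\|\theta'-\theta\|$. To see this, note that one of the two terms in (A.3) is bounded below. If it is the first, use

$$\|EV(H'-H)\|\,\|\alpha'-\alpha\|\ge4E(H'-H)^2.$$

If it is the second, Lemma 2 supplies $f\in\mathcal F$ with $E(fG_{\theta'})\ge EG_{\theta'}^2/2$. At the net point nearest to $\theta$, the criterion is at most $Cb\eta$.

A Euclidean norm is at most twice the maximum of the projections on a $1/2$-net of the sphere. The sampling error of the criterion is therefore controlled by finitely many averages. In Setting I their summands are sub-exponential with constant $Cb$. Bernstein's inequality and (3.3) give a uniform error

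$$O_p[b\{\bar pb\log(1/\delta)/N\}^{1/2}]=O_p(\delta^{3-o(1)}).$$

In Setting II there are $\exp(N^{o(1)})$ averages, with the square integrable envelope $Cb(1+|Y|)$. Symmetrization and Hoeffding's inequality give $O_p(N^{-1/2+o(1)})$. The rates for $\tilde\theta$ follow.

*The weights.* The average in step 2 converges, uniformly in $(f,f')$, to

$$\Lambda(f,f')=E\{\sigma^2(f-f')^3(f+f'-2f_j^*)\}.$$

Indeed, its sampling error is $O_p(\delta^{2-o(1)})$ by Hoeffding's inequality. Truncation contributes $O(b^4\delta)$, and replacing $\tilde\theta$ by $\theta$ contributes $O(b^4\|\tilde\theta-\theta\|)$.

Young's inequality gives $x^4/2-Cy^4\le(x-y)^3(x+y)\le Cx^4$. Let $f^\circ$ be the approximation to $f_j^*$ from Lemma 2. Then

$$\tfrac12E\{\sigma^2(\hat f_j-f_j^*)^4\}-o(1)\le\Lambda(\hat f_j,f^\circ)\le\max_{f'}\Lambda(f^\circ,f')+o_p(1)=o_p(1).$$

Hölder's inequality and the Lipschitz bounds now give the second assertion of (c). Since $E(\xi\mid X)=\sigma^2f^*$, they also give $\|\tilde J-\mathcal I\|=o_p(1)$.

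*The derivative matrix.* For unit $u,u'$, the variable $u^TT^T[\Xi]_\delta Tu'$ is sub-exponential with constant $C/\delta$. Bernstein's inequality on $1/4$-nets of the sphere bounds the sampling error of $\hat J$ by $O_p(\delta^{-1}\eta^{1/2})=O_p(\delta^2)$. In Setting I the truncation bias is at most

$$C\delta^2\sup_{u,u'}E(\|Tu\|\,\|Tu'\|\,\|\Xi\|^3)=O(b^3\delta^2).$$

In Setting II it is at most $C\delta E\|\Xi\|^2=O(b^2\delta)$. This proves (a) and (b), and Lemma 1 gives the assertion about $M$. ∎

The last lemma concerns *tensor trees*. Each vertex of such a tree carries a multilinear form on $\mathbb R^{\dim\theta}$, with one argument for each incident edge. The value of the tree is the scalar obtained by contracting along all edges. It can be computed from the leaves toward any chosen root. The norm of a form is its supremum over unit arguments.

**Lemma 4.** *Let $T$ be as in (2.4), with $X$ satisfying C2. Consider a tensor tree with $\nu\le2L+1$ vertices, of which $k\ge1$ are marked. An unmarked vertex $v$ carries a nonrandom form $B_v$. A marked vertex of degree $d$ carries $a_v(O)[Ty_1,\ldots,Ty_d]$, where $a_v(O)$ is a form on $\mathbb R^4$. Suppose that, whichever argument is left free,*

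$$\big\|a_v(O)[\,\cdot\,,Ty_2,\ldots,Ty_d]\big\|_t\le b(Ct)^{d+1}\qquad(t\ge2,\ \|y_i\|=1).\tag{A.4}$$

*Let $\Phi(O_1,\ldots,O_k)$ be the sum of the values of the tree over all $k!$ assignments of the observations to the marked vertices. For independent superpopulation observations and large $N$,*

$$\|\Phi\|_2\le C^\nu b^k\,(k!\,\bar p^{\,k-1})^{1/2}\prod_{v\ \rm unmarked}\|B_v\| .$$

The triangle inequality over the assignments would give $k!$ in place of $\sqrt{k!}$, and so a logarithmic loss in the admissible dimension. The proof uses polarization by random signs, a standard tool in decoupling (de la Peña and Giné, 1999), on an auxiliary sample of about $\bar p$ observations.

*Proof.* By homogeneity, take $b=1$ in (A.4) and $\|B_v\|=1$. Root the tree at a marked vertex. Let $\Phi_0$ be the sum over the assignments that give the root a specified observation $O_0$. Then $\|\Phi\|_2\le k\|\Phi_0\|_2$.

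*An auxiliary sample.* Put $n=\lceil\bar p/k\rceil$. Take $k-1$ groups of $n$ observations $O_{gi}$, with symmetric random signs $\varepsilon_{gi}$, all independent of each other and of $O_0$. Fix $s\in\{-1,1\}^{k-1}$. For each set $\mathcal A$ of groups and each nonroot vertex $v$ with children $v_1,\ldots,v_j$, define a vector $x_{v,\mathcal A}$ recursively. If $v$ is unmarked, let

$$x_{v,\mathcal A}=B_v[\,\cdot\,,x_{v_1,\mathcal A},\ldots,x_{v_j,\mathcal A}].$$

If $v$ is marked, let

$$x_{v,\mathcal A}=\frac1{\bar p}\sum_{g\in\mathcal A}s_g\sum_{i=1}^n\varepsilon_{gi}T_{gi}^T\chi_{gi},\qquad
\chi_{gi}=a_v(O_{gi})[\,\cdot\,,T_{gi}x_{v_1,\mathcal A\setminus g},\ldots,T_{gi}x_{v_j,\mathcal A\setminus g}].$$

The free argument is the one on the edge toward the root. By induction, $x_{v,\mathcal A}$ depends only on the groups in $\mathcal A$. Let $Z(s)$ be the root form at $O_0$, applied to the vectors of its children with all groups allowed.

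Expanding $Z(s)$ gives a sum over maps from the $k-1$ marked nonroot vertices to the groups, in which no vertex shares a group with an ancestor. Every bijection occurs among these maps. Multiply by $s_1\cdots s_{k-1}$ and average over $s$. A term survives only if every group is used an odd number of times, hence exactly once. The average is therefore

$$\bar p^{\,-(k-1)}\sum_{i_1,\ldots,i_{k-1}}\Big(\prod_g\varepsilon_{gi_g}\Big)\Phi_0(O_0,O_{1i_1},\ldots,O_{k-1,i_{k-1}}).$$

Its $n^{k-1}$ summands are orthogonal, so

$$\|\Phi_0\|_2\le(k\bar p)^{(k-1)/2}\max_s\|Z(s)\|_2.\tag{A.5}$$

*A bound at each vertex.* Let $\nu_v$ be the number of vertices in the subtree at $v$, and put

$$R_v=\max_{\mathcal A}\|x_{v,\mathcal A}\|_{4\nu/\nu_v}.$$

We claim that, for a nonroot vertex of degree $d$,

$$R_v\le C^d\prod_{\text{children }v'}R_{v'}.\tag{A.6}$$

For an unmarked vertex this is Hölder's inequality. For a marked vertex,

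$$\|x_{v,\mathcal A}\|\le W\Big(\bar p^{\,-1}\sum_{g\in\mathcal A}\sum_i\|\chi_{gi}\|^2\Big)^{1/2},\qquad W^2=\Big\|\bar p^{\,-1}\sum_{g,i}T_{gi}^TT_{gi}\Big\|.\tag{A.7}$$

There are at most $2\bar p$ summands, $\dim\theta\le C\bar p$, and $E\exp(\|Tu\|^2/C)\le2$ for unit $u$. Markov's inequality on a $1/4$-net gives $\mathrm{pr}\{W^2>C(1+y/\bar p)\}\le e^{-y}$. Thus $\|W\|_{8\nu}\le C$.

Put $t=8\nu/(2\nu_v-1)$. Then $t>4$, and $td\le8\nu$ because $d\le\nu_v$. Condition on all groups except $g$. The child vectors in $\chi_{gi}$ are now fixed; let $\Pi_g$ be the product of their norms. The $\chi_{gi}$ are conditionally independent and identically distributed.

The Marcinkiewicz–Zygmund inequality bounds the $L^q$ norm of a centered average of $n$ such variables by $C\sqrt{q/n}$ times that of one summand, for $q\ge2$. With (A.4), it shows that the conditional $L^{t/2}$ norm of $n^{-1}\sum_i\|\chi_{gi}\|^2$ is at most

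$$\big\{(2C)^{2d+2}+C\sqrt{t/n}\,(Ct)^{2d+2}\big\}\Pi_g^2 .$$

Now $t^{2d+5/2}\le t^{5d}\le e^{5td}\le e^{40\nu}=N^{o(1)}$, since $\nu=o(\log N)$. On the other hand, $n\ge\sqrt N/\nu$. The last display is therefore at most $C^{2d}\Pi_g^2$ for large $N$.

Hölder's inequality gives $\|\Pi_g\|_t\le\prod R_{v'}$, because $(\nu_v-1)/(4\nu)\le1/t$. Sum over $g$ by Minkowski's inequality, using $(k-1)n\le2\bar p$. The second factor in (A.7) then has $L^t$ norm at most $C^d\prod R_{v'}$. Since $1/(8\nu)+1/t=\nu_v/(4\nu)$, this proves (A.6).

*The root.* The observation $O_0$ is independent of the child vectors. By (A.4) and Hölder's inequality, $\|Z(s)\|_2\le C^d\prod R_{v'}$, where $d$ is the degree of the root. The degrees sum to $2(\nu-1)$, so $\|Z(s)\|_2\le C^\nu$. Combine this with (A.5) and $k^{(k+1)/2}\le C^k\sqrt{k!}$. ∎

### A.5. Proof of Theorem 1

Condition on the first half of the sample, and write $\bar A_j=EA_j$.

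*Bounds on the coefficients.* By (3.2), $\bar A_0=M\,ES_{\hat f}(\tilde\theta)$, and $\|ES_{\hat f}(\tilde\theta)\|\le Cb\|\tilde\theta-\theta\|$. The derivative of $\psi$ at $\tilde\theta$ differs from that of $S_{\hat f}$ only in having $D(1-\tilde H)$ in place of $\tilde H(1-\tilde H)$. Its expectation is therefore $-\tilde J+O(b\|\tilde\theta-\theta\|)$. Lemma 3 shows that, with probability tending to one,

$$\|M\|\le C,\qquad\|\tilde\theta-\theta\|\le\delta,\qquad\|\bar A_0\|\le\delta,\qquad\|\bar A_1\|\le\delta .$$

We work on this event.

Let $\tilde\epsilon=Y-\bar X^T\tilde\beta$. Then $\psi(\tilde\theta+h)=T^T\varphi(Th)$, where for $z\in\mathbb R^4$

$$\varphi(z)=(D-H^\dagger)(1,Y,0,0)^T+\hat f\,(\tilde\epsilon-z_3)\{1-\tilde\lambda-z_4+(2\tilde\lambda-1+2z_4)H^\dagger\}$$

and $H^\dagger=\tilde H+D(1-\tilde H)(1-e^{-z_1-Yz_2})$. Put $|z|_Y=\|z\|+|Yz_2|$. Leibniz's rule gives

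$$\big|z^{(0)T}\nabla^j\varphi(0)[z^{(1)},\ldots,z^{(j)}]\big|\le bC^{j+1}(1+|\tilde\epsilon|)\prod_{i=0}^j|z^{(i)}|_Y .$$

For unit $y$, the second coordinate of $Ty$ is nonrandom. Hence $|Ty|_Y$, $1+|Y|$ and $1+|\tilde\epsilon|$ all have $L^t$ norm at most $Ct$. A free argument contributes the factor $1+|Y|$. Apply Hölder's inequality with $j+2$ factors, and use $(j+2)^{j+2}/j!\le C^{j+2}$. This shows that $\nabla^j\varphi(0)/j!$ satisfies (A.4) with $d=j+1$.

It also shows that $\|\bar A_j\|\le bC^{j+1}$, and that the Taylor series may be integrated term by term on a ball of fixed small radius. On that ball,

$$F(h):=h+M\,E\psi(\tilde\theta+h)=\sum_{j\ge0}\bar A_j[h,\ldots,h].$$

*Bias.* The weights in (3.4) make $U_\tau$ unbiased for $\bar K_\tau$, the value of the tree with every $A_j$ replaced by $\bar A_j$. There are at most $4^l$ rooted ordered trees with $l$ vertices. A tree has more leaves than vertices with two or more children, so at least $(l+1)/2$ of its vertices have at most one child. Therefore

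$$\|\bar K_\tau\|\le(Cb)^l\delta^{(l+1)/2}.$$

The sum $h_\infty=\sum_\tau\bar K_\tau$ over all trees converges absolutely, and $\|h_\infty\|\le Cb\delta$. Grouping the trees by the subtrees of their root gives $h_\infty=F(h_\infty)$. By (3.2), $\theta-\tilde\theta$ is also a fixed point of $F$. Both points lie in the ball of radius $\sqrt\delta$, on which the derivative of $F$ has norm $O(b\sqrt\delta)<1$. Hence they coincide, and for large $N$

$$\Big\|\tilde\theta+\sum_{|\tau|\le L}\bar K_\tau-\theta\Big\|\le\sum_{l>L}(4Cb\sqrt\delta)^l\le b^{-L}\le N^{-1}.\tag{A.8}$$

*Variance.* Fix a tree with $l\le L$ vertices. At each vertex, write $A_j(O_i)$ as its mean in the stratum of subject $i$ plus a centered term, and expand. Let $\mathcal J$ be the set of vertices that receive the centered term, and let $k=|\mathcal J|$.

Sum over the subjects at the other vertices, using $(n_d)_{l_d}=(n_d)_{k_d}(n_d-k_d)_{l_d-k_d}$. This replaces the form at each such vertex by $\bar A_j$, and gives

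$$c^T(U_\tau-\bar K_\tau)=\sum_{\mathcal J\ne\emptyset}U_{\tau,\mathcal J},\qquad U_{\tau,\mathcal J}=\sum_{|\mathcal S|=k}w(\mathcal S)\,\Phi^\circ_{\tau,\mathcal J}(O_{\mathcal S}).$$

Here $\mathcal S$ ranges over sets of $k$ subjects, and $w(\mathcal S)$ is the weight in (3.4). The kernel $\Phi^\circ_{\tau,\mathcal J}$ is the centering, in every argument and within strata, of a kernel $\Phi_{\tau,\mathcal J}$ of the type in Lemma 4. Its marked vertices are those of $\mathcal J$ and carry $\nabla^j\varphi(0)/j!$; the identity term in $A_1$ disappears on centering. The vector $c$ is an additional unmarked leaf, and the factor $M$ at each marked vertex is an additional unmarked vertex of degree two. Thus $\nu\le2l+1$.

Terms with different $\mathcal S$ are orthogonal, centering does not increase second moments, and $w(\mathcal S)\le(3/N)^k$. Write $E_{k_0,k_1}$ for expectation with $k_0$ controls and $k_1$ cases. Then

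$$\operatorname{var}(U_{\tau,\mathcal J})\le\Big(\frac3N\Big)^k\sum_{k_0+k_1=k}\frac{\rho_0^{k_0}\rho_1^{k_1}}{k_0!\,k_1!}E_{k_0,k_1}\Phi_{\tau,\mathcal J}^2=\Big(\frac3N\Big)^k\frac{\|\Phi_{\tau,\mathcal J}\|_2^2}{k!}.$$

Apply Lemma 4, and note that $(\bar p/N)^{1/2}\le\delta$. At least $(l+1)/2-k$ unmarked vertices carry $\bar A_0$ or $\bar A_1$. Hence

$$\operatorname{sd}(U_{\tau,\mathcal J})\le N^{-1/2}(Cb)^l\delta^{(l-1)/2}.$$

There are at most $8^l$ pairs $(\tau,\mathcal J)$ with $|\tau|=l$, so

$$\sqrt N\operatorname{sd}\Big(\sum_{2\le|\tau|\le L}c^TU_\tau\Big)\le\sum_{l\ge2}(8Cb)^l\delta^{(l-1)/2}=O(b^2\sqrt\delta)\to0.\tag{A.9}$$

*The leading term.* Let $\hat P$ be the weighted average over the second half. After centering, the tree with one vertex contributes

$$(\hat P-E)\,c^TMS_{\hat f}(\tilde\theta)=\hat P\,c^T\mathcal I^{-1}S+o_p(N^{-1/2}),\tag{A.10}$$

by Lemma 3(c) and Chebyshev's inequality. Combine (A.8)–(A.10) and average over the two halves to obtain the expansion in (4.1). Consistency of $\hat\Sigma$ follows from Lemma 3.

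The variables $c^T\mathcal I^{-1}S$ have bounded fourth moments, so Lyapunov's theorem and Proposition 1 give normality. For contrasts of $(\alpha_1,\alpha_2,\beta)$ we have $c^Tv=0$, and Lemma 1 bounds $c^T\Sigma c$ away from zero. ∎

### A.6. Proof of Theorem 2

Pass to a subsequence along which $q=\lfloor\gamma N\rfloor\le p-2$ for a fixed $\gamma\in(0,1]$. In Proposition 2 take

$$\alpha_c=0,\qquad\omega=(1,t,0,\ldots,0)^T,\qquad\beta_1=(0,t,z^T,0,\ldots,0)^T,$$

where $|t|\le A/\sqrt N$, $z\in\mathbb R^q$ and $|z_j|\le1/(2\sqrt q)$. The constant $A$ is chosen below, and the target is $t$. The disease rate is $1/2$, so the superpopulation equals the true population.

Here $\kappa=1/2$, $\sigma^2=1/4$, and $\mathcal I$ is block diagonal. Its $(\beta,\lambda)$ block is the second moment matrix of $(\bar X^T,2g)^T$. Since $g$ depends only on $X_1+tX_2$, we have $E(X_2g)=O(|t|)$. Thus $\mathcal Ic=c+O(|t|)$, and Lemma 1 gives $c^T\Sigma c\to1$ uniformly.

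Suppose that $\hat t$ has the stated property, and project it onto $[-A/\sqrt N,A/\sqrt N]$. Its squared error multiplied by $N$ is then at most $\min\{N(\hat t-t)^2,4A^2\}$. Convergence in distribution along every sequence implies that the projected estimator has maximal mean squared error at most $\{1+o(1)\}/N$.

A random sample of size $N+\lceil N^{2/3}\rceil$ contains $N/2$ cases and $N/2$ controls with probability tending to one, uniformly in $(t,z)$. The first $N/2$ of each form a case-control sample. The same risk bound is therefore attainable from the random sample, using the estimate zero on the exceptional event.

We show that this is impossible. Condition on the covariates of the random sample, whose law is free of $(t,z)$. Let $x$ be the column of values of $X_2$, and let $\mathbf Z$ be the matrix with rows $Z^T=(X_3,\ldots,X_{q+2})$. The disease probability is $H(X_1+Y-Z^Tz)$. The scores of one subject for $t$ and $z$ are thus $\epsilon X_2$ and $\{\epsilon-(D-H)\}Z$.

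Give the parameters independent priors, each obtained by rescaling the density $\cos^2(\pi y/2)$ on $[-1,1]$ to its interval. This density has Fisher information below 10. The van Trees inequality (Van Trees, 1968; Gill and Levit, 1995) bounds the Bayes mean squared error matrix below by the inverse of the sum of the averaged Fisher information and the prior information. That sum is at most

$$\begin{pmatrix}\|x\|^2+10N/A^2&x^T\mathbf Z\\ \mathbf Z^Tx&\tfrac54\mathbf Z^T\mathbf Z+40qI_q\end{pmatrix}.$$

Taking a Schur complement, the conditional Bayes risk for $t$ is at least

$$\Big\{\|x\|^2+\frac{10N}{A^2}-\frac{\|\mathbf Z^Tx\|^2}{\frac54\|\mathbf Z\|^2+40q}\Big\}^{-1}.$$

The entries of $x$ and $\mathbf Z$ are independent standard normal variables. Hence $\|x\|^2/N\to1$ and $\|\mathbf Z^Tx\|^2/N^2\to\gamma$ in probability, and $\|\mathbf Z\|^2\le5N$ with probability tending to one. The expression in braces is thus at most $N\{1+10/A^2-\gamma/47+o_p(1)\}$. For large $A$, the limit inferior of $N$ times the Bayes risk is at least $(1-\gamma/50)^{-1}>1$, a contradiction. ∎

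### A.7. Proof of Theorem 3

Expand $ES_{\hat f}(\theta)=0$ about $\tilde\theta$. With probability tending to one,

$$\tilde\theta+M\,ES_{\hat f}(\tilde\theta)-\theta=M(\hat J-\tilde J)(\tilde\theta-\theta)+O(b\|\tilde\theta-\theta\|^2).$$

In Setting II, $\delta$ is of order $N^{-1/12}$, so Lemma 3(b) shows that the right side is $o_p(N^{-1/2})$. Equation (A.10) holds by Lemma 3(c). Averaging over the halves gives (4.1), and normality follows as before. Since $\lambda$ converges to a point of $(0,1)$, the delta method gives the statement involving $\alpha_c$. Efficiency follows from Proposition 1. ∎

## References

Bonhomme, S., Jochmans, K., Newey, W. K., and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Breslow, N. E., Robins, J. M., and Wellner, J. A. (2000). On the semi-parametric efficiency of logistic regression under case-control sampling. *Bernoulli*, 6, 447–455.

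Chamberlain, G. (1992). Comment: Sequential moment restrictions in panel data. *Journal of Business & Economic Statistics*, 10, 20–26.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence*. Springer.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 59–79.

Huang, Y. and Wang, C. Y. (2001). Consistent functional methods for logistic regression with errors in covariates. *Journal of the American Statistical Association*, 96, 1469–1482.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Liang, L., Carroll, R., and Ma, Y. (2018). Dimension reduction and estimation in the secondary analysis of case-control studies. *Electronic Journal of Statistics*, 12, 1782–1821.

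Lin, D. Y. and Zeng, D. (2009). Proper analysis of secondary phenotype data in case-control association studies. *Genetic Epidemiology*, 33, 256–265.

Lin, L., Su, F., Mou, W., Ding, P., and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Ma, Y. (2010). A semiparametric efficient estimator in case-control studies. *Bernoulli*, 16, 585–603.

Ma, Y. and Carroll, R. J. (2016). Semiparametric estimation in the secondary analysis of case–control studies. *Journal of the Royal Statistical Society, Series B*, 78, 127–151.

Newey, W. K. (1990). Efficient instrumental variables estimation of nonlinear models. *Econometrica*, 58, 809–837.

Prentice, R. L. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. *Biometrika*, 66, 403–411.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 335–421.

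Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica*, 55, 875–891.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Annals of Statistics*, 14, 1139–1151.

Sofer, T., Cornelis, M. C., Kraft, P., and Tchetgen Tchetgen, E. J. (2017). Control function assisted IPW estimation with a secondary outcome in case-control studies. *Statistica Sinica*, 27, 785–804.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 18, 4335–4358.

Tchetgen Tchetgen, E. J. (2014). A general regression framework for a secondary outcome in case–control studies. *Biostatistics*, 15, 117–128.

Van Trees, H. L. (1968). *Detection, Estimation, and Modulation Theory, Part I*. Wiley.

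Wei, J., Carroll, R. J., Müller, U. U., Van Keilegom, I., and Chatterjee, N. (2013). Robust estimation for homoscedastic regression in the secondary analysis of case–control data. *Journal of the Royal Statistical Society, Series B*, 75, 185–206.
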